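\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PR}{\mathrm{PR}}

\title{Pareto Regret of Blended Controllers via a First-Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bandit that switches between a safe and a performant controller should rarely
use one that is worse in every objective. Gohari, Djeumou, Vinod and Topcu give
such an algorithm and bound its Pareto regret by $\mathcal{O}(\sqrt T\log T)$
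with high probability. The usual proof of such a bound first shows that a
sequence of ellipsoids contains the unknown parameters at all times. We show that
this step can be left out. At any single stage $t$, the estimation error exceeds
the exploration bonus by only $\mathcal{O}(1/\sqrt t)$ in expectation, so the
excess can simply be added to the regret. The complete proof takes about a page
and uses no confidence event, stopping time or maximal inequality. It covers
dimension one, where the confidence lemma behind the original proof fails, and it
gives the same rate in expectation and almost surely.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given one controller that is safe and another that earns high rewards, an agent
can try to learn when to use each. Gohari et al.~\cite{gohari} treat the
controllers as the arms of a linear contextual bandit with several objectives.
Their main theorem states that an upper confidence bound (UCB) algorithm has
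Pareto regret $\mathcal{O}(\sqrt T\log T)$ with probability at least $1-\delta$.

Their proof imports its probabilistic content from~\cite{abbasi}: with probability
$1-\delta$, the estimation error never exceeds the exploration bonus. A union
bound does not give ``never'', because the usual single-stage bound on the failure
probability does not decay with time. One therefore builds a mixture
supermartingale and applies a stopping-time argument or a maximal inequality.

We instead allow the bonus to fail and measure the size of the failure. The bonus
is calibrated to the largest determinant that the design matrix could have. If the
determinant is far below that value, a failure is very unlikely. If it is close to
that value, every direction has been well explored, and a failure is small. These
effects cancel, and a single inequality covers both cases.

This note makes three contributions.
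\begin{itemize}
\item \emph{Replace time-uniform concentration by one expectation.}
Lemma~\ref{lem} concerns a single fixed stage, and the theorem follows by summing
it and applying Markov's inequality. We keep two classical computations, a Gaussian
integral and a telescoping determinant, and carry out both in full.
\item \emph{Prove the theorem in every dimension.}
The confidence lemma used in~\cite{gohari} is false for $d=1$, so the usual route
needs a separate argument there. Ours does not distinguish dimensions.
\item \emph{Obtain stronger conclusions for the same algorithm.}
With $\delta$ fixed, the rate also holds in expectation and almost surely.
Conditioning on a confidence event leaves a term of order $\delta T$ in the
expected regret.
\end{itemize}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:theory} states the
algorithm and the results. Section~\ref{sec:examples} tests the hypotheses and the
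bound on examples. Earlier work is discussed in Section~\ref{sec:related}, and
Sections~\ref{sec:conclusions} and~\ref{sec:impacts} conclude. The whole proof of
the theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}.

\section{Preliminaries and problem statement}\label{sec:prelim}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $u\cdot v$ for the inner product,
$\|v\|_W^2=v^\top Wv$, and $\mathbf 1$ for the all-ones vector. A vector $u$
\emph{dominates} $v$ if $u\ge v$ coordinatewise and $u\ne v$.

\subsection{Contextual multi-objective bandits}
There are $m$ objectives, an arm set $\X$ and a known feature map $\psi$ with
values in $\R^d$. At stage $t$ the agent sees a state $z_t$, which may depend on
the past. It pulls an arm $x_t$ and receives $y_t\in\R^m$. Put
$\Psi_t=\psi(z_t,x_t)$, and let $h_T$ be the history of the first $T$ stages. The
mean feedback $\mu_{t,x}\in\R^m$ of arm $x$ has coordinates
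$\mu^i_{t,x}=\theta_{*,i}\cdot\psi(z_t,x)$, where the $\theta_{*,i}\in\R^d$ are
unknown.

\begin{definition}[\cite{drugan,lu}]\label{def}
The Pareto suboptimality gap and the Pareto regret are
\[
\Delta_t(x)=\inf\{\epsilon\ge0:\ \text{no }\mu_{t,x'},\ x'\in\X,\text{ dominates }
\mu_{t,x}+\epsilon\mathbf 1\},
\qquad
\PR(h_T)=\sum_{t=1}^T\Delta_t(x_t).
\]
\end{definition}

\subsection{Problem statement}
\begin{prob}\label{prob}
Prove from first principles that the algorithm of~\cite{gohari}, with its
exploration bonus unchanged, satisfies $\PR(h_T)=\mathcal{O}(\sqrt T\log T)$ with
probability at least $1-\delta$.
\end{prob}

We work under the hypotheses of~\cite[Theorem~1]{gohari}.

\begin{assumption}[\textsc{Bounded linear model with subgaussian noise}]\label{ass}
For all $t$, $i$ and $x$, we have $\|\theta_{*,i}\|_2\le S$,
$\|\psi(z_t,x)\|_2\le L$ and $(y_t)_i=\theta_{*,i}\cdot\Psi_t+\eta_t$, where
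\[
\E\bigl[e^{\alpha\eta_t}\mid\Psi_1,\dots,\Psi_t,\eta_1,\dots,\eta_{t-1}\bigr]
\le e^{\sigma^2\alpha^2/2}\qquad\text{for all }\alpha\in\R .
\]
\end{assumption}

We take $L>0$, since otherwise the regret is zero. On two points we follow the
proof in~\cite[Appendix~C]{gohari} rather than the letter of that paper's
pseudocode and statement. The arm $x_t$ is chosen from indices evaluated at the
current state $z_t$, and $L$ bounds the features of all arms, pulled or not.
Section~\ref{sec:examples} shows that the theorem is false without either
convention.

\section{Theoretical contributions}\label{sec:theory}

Fix $\delta\in(0,1)$ and $\lambda\ge\max\{1,L^2\}$. The algorithm maintains the
design matrix and the ridge estimates
\[
V_t=\lambda I+\sum_{s\le t}\Psi_s\Psi_s^\top,\qquad
\hat\theta_{t,i}=V_t^{-1}\sum_{s\le t}(y_s)_i\Psi_s .
\]
Its exploration radius is
\[
\beta_t=\sigma b_t+\sqrt\lambda\,S,\qquad\text{where}\quad
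b_t=\sqrt{d\log(n_t/\delta)},\quad n_t=1+tL^2/\lambda .
\]
At stage $t$, the UCB index of arm $x$ in objective $i$ is
\begin{equation}\label{eq:index}
\hat\mu^i_{t,x}=\hat\theta_{t-1,i}\cdot\psi(z_t,x)
+\beta_{t-1}\|\psi(z_t,x)\|_{V_{t-1}^{-1}} .
\end{equation}
The estimated maximal loss of $x$ is the infimum of those $\epsilon\ge0$ for which
$\hat\mu_{t,x}+\epsilon\mathbf 1$ dominates the index vector of every arm.
Explicitly, it is
\begin{equation}\label{eq:loss}
\hat\epsilon_t(x)=\max_{i\in[m]}\bigl(U^i_t-\hat\mu^i_{t,x}\bigr),
\qquad U^i_t=\sup_{x'\in\X}\hat\mu^i_{t,x'} .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{$\X,\psi,\lambda,\delta,\sigma,S,L$}
Observe $z_1$, pull any arm $x_1$ and observe $y_1$.\;
\For{$t=2,3,\dots$}{
Observe $z_t$ and compute \eqref{eq:index} and \eqref{eq:loss}.\;
Pull any $x_t\in\operatorname{argmin}_{x\in\X}\hat\epsilon_t(x)$ and observe $y_t$.\;
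}
\caption{The blending algorithm of~\cite{gohari}, with arbitrary tie-breaking}
\label{alg}
\end{algorithm}

The next lemma takes the place of the confidence ellipsoid. Its inequality holds
with probability one, at the price of a remainder with small mean.

\begin{lemma}[\textsc{Excess of the error over the bonus}]\label{lem}
Let Assumption~\ref{ass} hold and fix $t\ge1$. There is a random variable
$r_t\ge0$ such that
\begin{equation}\label{eq:lemma}
\bigl|(\hat\theta_{t,i}-\theta_{*,i})\cdot v\bigr|\le\beta_t\|v\|_{V_t^{-1}}+r_t
\qquad\text{for all $i\in[m]$ and all $v$ with $\|v\|_2\le L$,}
\end{equation}
and
\[
\E\,r_t\le\frac{\sigma\delta^{d/2}}{(1+b_t)\sqrt{t+1}} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

The gap at stage $t$ is then at most twice the bonus of the pulled arm plus
$2r_{t-1}$. Summing over the stages solves Problem~\ref{prob}. Write
\[
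B_T=2SL+2\beta_T\sqrt{dT\log_2n_T}.
\]

\begin{theorem}[\textsc{Sublinear Pareto regret}]\label{thm}
Let Assumption~\ref{ass} hold and let $T\ge1$. Algorithm~\ref{alg} satisfies
$\PR(h_T)\le B_T+R_T$, where $R_T\ge0$ and $\E R_T\le4\sigma\delta^{d/2}\sqrt T$.
In particular, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\PR(h_T)\le B_T+4\sigma\delta^{d/2-1}\sqrt T=\mathcal{O}\bigl(\sqrt T\log T\bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

The bound depends on neither the number of arms nor the number of objectives. For
$d\ge2$, the second term in~\eqref{eq:main} is at most $4\sigma\sqrt T$, so the
bound has the customary order $d\sqrt T\log(T/\delta)$. For $d=1$, that term is
$4\sigma\sqrt{T/\delta}$, and Section~\ref{sec:examples} shows that this power of
$\delta$ cannot be improved.

Because the proof discards no event, it also gives the following.

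\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold and keep $\delta$ fixed. Then
$\E\,\PR(h_T)=\mathcal{O}(\sqrt T\log T)$. Moreover,
\[
\PR(h_T)\le B_T+Z\sqrt T\log T\qquad\text{for all }T\ge1,
\]
where $Z\ge0$ is a single random variable with
$\E Z\le C=C(d,\sigma,L,\lambda,\delta)<\infty$. Thus $Z$ is finite almost surely,
and $Z\le C/\delta$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Examples}\label{sec:examples}

The proofs do not use this section. Each example has two arms, $d=m=1$,
$\theta_{*,1}=\sigma=S=L=\lambda=1$ and independent standard normal noise.

\textbf{The remainder is needed.}
Fix $c\in(0,1)$ and an integer $k>(1+c)/(1-c)$. Take $T=\lfloor\delta^{-c}\rfloor$
and let $\delta\to0$. Both arms have feature $1$ in the first $k$ stages, and
afterwards their features are $0$ and $1$. Consider the event
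\[
A=\bigl\{\eta_1+\dots+\eta_k<-k-\beta_T\sqrt{k+1}\bigr\}.
\]
Since $\beta_T^2=(1+c+o(1))\log(1/\delta)$, the Gaussian tail gives
$\mathbf P(A)=\delta^{(1+c)(k+1)/(2k)+o(1)}$, which exceeds $\delta$ for small
$\delta$.

On $A$ we have $\hat\theta_{k,1}<-\beta_T/\sqrt{k+1}$, and so
$\|\hat\theta_{k,1}-\theta_{*,1}\|_{V_k}>\beta_k$. Hence the confidence
statement~\cite[Lemma~1]{gohari} fails for $d=1$. Also on $A$, the arm with feature
$1$ has a negative index at stage $k+1$, so the other arm is pulled. That pull
changes neither the design matrix nor the estimate, and the same choice is repeated
through stage $T$. The regret on $A$ is $T-k=(1+o(1))\,\delta^{-c/2}\sqrt T$, where
$c$ can be arbitrarily close to $1$.

\textbf{All features must be bounded.}
Fix a small $\delta$ in the previous example. On $A$, replace the feature $1$ at
stage $k+1$ by an arbitrarily large $K$. Its index is still negative, so all pulled
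features remain bounded by $1$. Yet the regret is at least $K$ with probability
greater than $\delta$.

\textbf{The current state must be used.}
Let the $z_t$ be independent uniform signs, with $\X=\{-1,1\}$ and $\psi(z,x)=zx$.
Given the past, an arm chosen before $z_t$ is seen has gap $2$ with probability
$1/2$. The regret of any such rule is therefore linear.

\section{Related work}\label{sec:related}

We begin with multi-objective bandits. Pareto regret is due to Drugan and
Now\'e~\cite{drugan}. Lu et al.~\cite{lu} bound it for generalized linear models by
finding, for each rival arm, an objective in which the pulled arm has at least as
large an index. Gohari et al.~\cite{gohari} use this comparison, and so do we. Both
papers make it on a confidence event, whereas we make it on every sample path. Xu
and Klabjan~\cite{xu} run UCB on one fixed objective. That reduction does not apply
to Algorithm~\ref{alg}, which need not maximize the index of any one objective.

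The shortest earlier route that we know combines this comparison with the linear
bandit analysis of Abbasi-Yadkori et al.~\cite{abbasi}, as presented
in~\cite[Chapters~19--20]{lattimore}. We borrow two computations from it. The
Gaussian average~\eqref{eq:mixture} is the method of mixtures of Robbins and
Siegmund~\cite{robbins} and de la Pe\~na et al.~\cite{delapena}. The determinant
identity in~\eqref{eq:potential} is the elliptical potential
argument~\cite{laiwei,dani,abbasi}.

The earlier route goes on to show that the Gaussian averages form a supermartingale
and to bound its running maximum. This yields the time-uniform confidence sets,
which are valid with radius $\beta_t$ when $d\ge2$. We replace that part by the two
one-line deterministic inequalities~\eqref{eq:scalar} and~\eqref{eq:cancel}, and we
use nothing about how the averages at different stages are related. The confidence
sets remain useful in their own right: for instance, they control the error at
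vectors $v$ of any length.

The idea of paying for the expected shortfall of an index comes from the analysis
of MOSS for finitely many unrelated arms~\cite{audibert,garivier}. Russo and Van
Roy~\cite{russo} use a Bayesian counterpart. What we add is the
cancellation~\eqref{eq:cancel}, which makes this idea work for adaptive least
squares at the radius $\beta_t$. We are not aware of an earlier statement of
Lemma~\ref{lem}.

Finally, Ben Yahmed et al.~\cite{benyahmed} show that linear UCB has sublinear
regret for any positive radius when the action set is smooth and strongly convex.
Their analysis still takes place on the confidence event of~\cite{abbasi}, and
their geometric assumption excludes a finite set of controllers.

\section{Conclusions and future work}\label{sec:conclusions}

The Pareto regret bound for blended controllers follows from a first-moment
estimate at each stage. The estimate holds in every dimension and also gives
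guarantees in expectation and almost surely. It would be interesting to find a
counterpart for generalized linear feedback, where the estimation error has no
closed form.

\section{Broader impacts}\label{sec:impacts}

A short proof makes a guarantee easier to audit, which matters when one objective
is safety. The guarantee here is cumulative and is measured against the supplied
controllers. It does not certify any individual action as safe. As the first
example shows, early bad luck can keep the algorithm on the worse controller for a
long time.

\appendix
\section*{Appendices}

Write $D_t=\det(V_t/\lambda)$. Since $\|\Psi_s\|_2\le L$, every eigenvalue of
$V_t/\lambda$ lies in $[1,n_t]$.

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

Let $\xi=\sigma^{-1}\sum_{s\le t}\eta_s\Psi_s$ and $q=\|\xi\|_{V_t^{-1}}$. (If
$\sigma=0$, the noise vanishes and we take $\xi=0$.) Let $\|v\|_2\le L$ and put
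$w=\|v\|_{V_t^{-1}}$. Since
$\hat\theta_{t,i}-\theta_{*,i}=V_t^{-1}(\sigma\xi-\lambda\theta_{*,i})$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:error}
\bigl|(\hat\theta_{t,i}-\theta_{*,i})\cdot v\bigr|
\le(\sigma q+\sqrt\lambda\,S)\,w=\beta_tw+\sigma(q-b_t)\,w .
\end{equation}
It remains to bound the last term.

For a fixed $u\in\R^d$, apply the subgaussian condition with
$\alpha=u\cdot\Psi_s/\sigma$ for $s=t,\dots,1$ in turn. This gives
$\E\exp\bigl(u\cdot\xi-\frac12\sum_{s\le t}(u\cdot\Psi_s)^2\bigr)\le1$. Average over
$u\sim N(0,I/\lambda)$. By Tonelli's theorem $\E M\le1$, where
\begin{equation}\label{eq:mixture}
M:=\Bigl(\frac{\lambda}{2\pi}\Bigr)^{d/2}\int_{\R^d}
e^{u\cdot\xi-\frac12\|u\|_{V_t}^2}\,du=\frac{e^{q^2/2}}{\sqrt{D_t}} .
\end{equation}
The integral is evaluated by writing its exponent as
$\frac12q^2-\frac12\|u-V_t^{-1}\xi\|_{V_t}^2$.

From $a\le1+a^2/2$ with $a=q-b_t$, followed by $1+y\le e^y$, we get
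\begin{equation}\label{eq:scalar}
(1+b_t)(q-b_t)\le1+\tfrac12(q^2-b_t^2)\le e^{(q^2-b_t^2)/2}
=M\sqrt{D_t}\,(\delta/n_t)^{d/2}.
\end{equation}
The smallest eigenvalue $\nu$ of $V_t/\lambda$ cancels between $w^2$ and $D_t$:
\begin{equation}\label{eq:cancel}
w^2D_t\le\frac{L^2}{\lambda\nu}\cdot\nu\,n_t^{d-1}\le\frac{n_t^d}{t+1}.
\end{equation}
The last step uses $n_t\ge(t+1)L^2/\lambda$, which holds because $\lambda\ge L^2$.
Multiplying~\eqref{eq:scalar} by $\sigma w/(1+b_t)$ and using~\eqref{eq:cancel}, we
find
\[
\sigma(q-b_t)\,w\le r_t:=\frac{\sigma\delta^{d/2}M}{(1+b_t)\sqrt{t+1}} .
\]
This $r_t$ depends on neither $v$ nor $i$, so~\eqref{eq:error} and $\E M\le1$ prove
the lemma. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:theorem}

Put $w_t=\|\Psi_t\|_{V_{t-1}^{-1}}$. Fix $t\ge2$ and an arm $x$, and let $j$ attain
the maximum in~\eqref{eq:loss} for $x$. Then
$U^j_t-\hat\mu^j_{t,x_t}\le\hat\epsilon_t(x_t)\le\hat\epsilon_t(x)
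=U^j_t-\hat\mu^j_{t,x}$, so $\hat\mu^j_{t,x}\le\hat\mu^j_{t,x_t}$.
Applying~\eqref{eq:lemma} at stage $t-1$ to $\psi(z_t,x)$ and to $\Psi_t$ gives
\[
\mu^j_{t,x}\le\hat\mu^j_{t,x}+r_{t-1}\le\hat\mu^j_{t,x_t}+r_{t-1}
\le\mu^j_{t,x_t}+2\beta_{t-1}w_t+2r_{t-1}.
\]
Thus no $\mu_{t,x}$ dominates $\mu_{t,x_t}+\epsilon\mathbf 1$ when
$\epsilon>2\beta_{t-1}w_t+2r_{t-1}$, and hence
$\Delta_t(x_t)\le2\beta_{t-1}w_t+2r_{t-1}$. The first stage contributes at most
$2SL$, and $\beta_t$ is nondecreasing, so
\[
\PR(h_T)\le2SL+2\beta_T\sum_{t=1}^Tw_t+R_T,\qquad R_T:=2\sum_{t=2}^Tr_{t-1}.
\]

The rank-one update of $V_{t-1}$ gives $D_t=D_{t-1}(1+w_t^2)$, with $D_0=1$. Also
$w_t^2\le L^2/\lambda\le1$, and $a\le\log_2(1+a)$ on $[0,1]$ by concavity.
Therefore
\begin{equation}\label{eq:potential}
\Bigl(\sum_{t=1}^Tw_t\Bigr)^2\le T\sum_{t=1}^Tw_t^2
\le T\sum_{t=1}^T\log_2(1+w_t^2)=T\log_2D_T\le dT\log_2n_T ,
\end{equation}
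which proves $\PR(h_T)\le B_T+R_T$. By Lemma~\ref{lem},
\[
\E R_T\le2\sigma\delta^{d/2}\sum_{t=2}^Tt^{-1/2}\le4\sigma\delta^{d/2}\sqrt T .
\]
Markov's inequality now gives~\eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Taking expectations in $\PR(h_T)\le B_T+R_T$ proves the first claim. For the
second, set $Z=2\sum_{t\ge2}r_{t-1}/(\sqrt t\log t)$. Since $\sqrt t\log t$ is
increasing, $R_T\le Z\sqrt T\log T$ for every $T\ge1$. By Lemma~\ref{lem} and
$b_t\sim\sqrt{d\log t}$,
\[
\E Z\le C:=2\sigma\delta^{d/2}\sum_{t\ge2}\frac{1}{(1+b_{t-1})\,t\log t}<\infty .
\]
The remaining assertions follow from Markov's inequality. \qed

\end{document}
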